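\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\mathbf a}\newcommand{\bv}{\mathbf b}
\newcommand{\cv}{\mathbf c}\newcommand{\ev}{\mathbf e}
\newcommand{\pv}{\mathbf p}\newcommand{\qv}{\mathbf q}
\newcommand{\sv}{\mathbf s}\newcommand{\tv}{\mathbf t}
\newcommand{\uv}{\mathbf u}\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}\newcommand{\zv}{\mathbf z}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ROPT}{RPOPT}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\evol}{evol}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\range}{range}
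\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{Iterated random projection for linear and block-structured programs: a square-root speedup in the number of subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection replaces the $m$ linear constraints of an optimization problem by $k$ random combinations. In general, one projected problem gives only a coarse bound and no feasible solution. We ask how many projected problems it takes to reach accuracy $\epsilon$ when the data are seen only through their solutions. For a linear program over a simplex with $n$ columns, with equality and inequality constraints, we show that $O(m\sqrt{\log(n+m)/k}\,\log(1/\epsilon))$ suffice. Bounds on the residuals and the optimal multipliers enter only inside the last logarithm. By comparison, at high accuracy Lagrangian relaxation needs order $m\log(1/\epsilon)$ subproblems, and every deterministic aggregation rule needs more than $(m-k)/2$. Up to a factor $\log^2m$, our bound extends to linear optimization over the convex hull of $n$ compact convex blocks, where a block becomes known once a solution uses it. For this class the rate $(m/\sqrt k)\log(1/\epsilon)$ is optimal up to polylogarithmic factors in $m$ and $n$, provided that $k\le m/10$, $\epsilon\le m^{-4}$, and the solver may return any solution of a projected feasibility problem. The main tool is a Gr\"unbaum-type inequality for random subspaces, proved by chaining. All bounds count subproblems, not arithmetic operations.
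\end{abstract}

\section{Introduction}

Let $S_1,\dots,S_n\subseteq\R^p$ be nonempty compact convex sets, called \emph{blocks}, and let $S$ be the convex hull of their union. We study the program
\begin{equation}\label{prob}
\begin{aligned}
\OPT:=\inf_{\xv,\sv}\quad&\ip{\cv}{\xv}\\
\text{s.t.}\quad&A\xv+\sv=\bv,\\
&\xv\in S,\ \sv\in K,
\end{aligned}
\end{equation}
where $A$ has $m$ rows and $K$ is a product of $m$ factors, each equal to $\{0\}$ (an equality) or $\R_+$ (an inequality). If every block is a point, \eqref{prob} is a linear program over a simplex with $n$ columns, the setting of \cite{vu2018}. A conic program with a trace bound over a product of $n$ symmetric cones, as in \cite{liberti2021}, has one block per cone.

Given a matrix $G\in\R^{k\times m}$ and a multiplier $\bar\lambda$ in the interior of the dual cone $K^*$, the projected problem keeps $k$ combinations of the constraints and prices the rest:
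\begin{equation}\label{proj}
\begin{aligned}
\ROPT(\bar\lambda,G):=\inf_{\xv,\sv}\quad&\ip{\cv}{\xv}+\ip{\bar\lambda}{A\xv+\sv-\bv}\\
\text{s.t.}\quad&G(A\xv+\sv)=G\bv,\\
&\xv\in S,\ \sv\in K.
\end{aligned}
\end{equation}
We always have $\ROPT(\bar\lambda,G)\le\OPT$. Taking $G=0$ gives Lagrangian relaxation. Taking $K=\{0\}$, $\bar\lambda=0$ and a Gaussian $G$ gives classical random projection.

Much is known about one projected problem. Let $\lambda_\star$ be an optimal multiplier. For normalized linear programs, Vu, Poirion and Liberti \cite{vu2018} bound the loss in value by $O(\norm{\lambda_\star}_2\sqrt{\log n/k})$. Dey and Xu \cite{deyxu} replace $\sqrt{\log n}$ by a chaining functional of $AS$, which covers general convex sets, and they prove a one-sided bound for inequalities. These errors decay slowly in $k$ and grow linearly in $\norm{\lambda_\star}_2$. Some loss is unavoidable: for a nondegenerate linear program, projecting away even a small fixed fraction of the constraints changes the value \cite{vu2026}. Moreover, the projected solution is generally infeasible for \eqref{prob}, and retrieving a good solution from it is a problem in its own right \cite{vu2018,liberti2023}.

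It is therefore natural to solve a sequence of projected problems. Repeated aggregation is used in convex optimization \cite{ermoliev} and in column generation \cite{elhallaoui,kothari}. Repeated sketching is known to converge linearly for linear systems and least squares \cite{gower,pilanci}. For \eqref{prob}, whose dual is nonsmooth, the benchmark is Lagrangian relaxation driven by a cutting-plane method. It needs $\Theta(m\log(1/\epsilon))$ subproblems in the worst case \cite{nemirovski}. The question is whether keeping $k$ constraints in each subproblem can reduce this number substantially. Keeping the same $k$ constraints throughout only replaces $m$ by $m-k$.

We show that random projection reduces it by a factor of about $\sqrt k$. As in column generation, our algorithm learns a block only when the solution of a subproblem uses it. For linear programs, it finds an $\epsilon$-optimal, $\epsilon$-feasible solution, together with a dual bound within $\epsilon$ of $\OPT$, after
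\[
O\!\left(m\sqrt{\frac{\log(n+m)}{k}}\;\log\Bigl(2+\frac{DR}{\epsilon}\Bigr)\right)
\]
projected problems in expectation. Here $D\ge\norm{\lambda_\star}_\infty+1$ is given and $R:=\max_{\xv\in S}\norm{A\xv-\bv}_1$. Thus the quantity $\sqrt{\log n/k}$, which is the error of one projection, becomes the factor by which the iteration count drops. For arbitrary blocks the same bound holds with an extra factor $\log^2m$.

We complement this with three lower bounds, listed in Table~\ref{tab}. First, for general blocks the exponent $1/2$ of $k$ cannot be improved by any adaptive choice of projections, if the solver may return any solution of a projected feasibility problem. Second, randomness is necessary. For example, take a linear program with $k=m/2$ and with $n$, $D$, $R$, $1/\epsilon$ polynomial in $m$. Then $O(\sqrt m\log^{3/2}m)$ random projections suffice, while deterministic ones need more than $m/4$ in the worst case. Third, the speedup disappears for an arbitrary convex set that is seen only through single points.

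\begin{table}[ht]
\centering
\caption{Number of subproblems when $D=1$ and $R\le1$. The lower bounds proved here hold for large $m$, $k\le m/10$ and $\epsilon\le m^{-4}$. In the rows marked $*$, the solver may return any solution of a projected feasibility problem.}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
Set $S$&Choice of $G$&Subproblems&Reference\\
\midrule
arbitrary&$G=0$&$\asymp m\log(1/\epsilon)$&\cite{nemirovski}\\[1mm]
$n$ points&Gaussian&$\lesssim m\sqrt{\log(n+m)/k}\,\log(1/\epsilon)$&Theorem~\ref{thm:main}\\[1mm]
$n$ points&deterministic&$>(m-k)/2$&Proposition~\ref{prop:det}\\[1mm]
$n$ blocks&Gaussian&$\lesssim m\sqrt{\log n/k}\,\log^2m\,\log(1/\epsilon)$&Theorem~\ref{thm:main}\\[1mm]
$n$ blocks$^*$&any&$\gtrsim m\log(1/\epsilon)/(\sqrt k\log^{3/2}(k+1))$&Theorem~\ref{thm:lower}\\[1mm]
arbitrary$^*$&any&$\gtrsim m\log(1/\epsilon)/\log m$&Proposition~\ref{prop:noblocks}\\
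\bottomrule
\end{tabular}
\end{table}

We start from the viewpoint emphasized in \cite{deyxu}: projecting the constraints restricts the multipliers to a random flat, and the effect is governed by the supremum of a random process. We use the projected problem to show that the flat contains no multiplier better than the best one found. Gr\"unbaum's inequality says that a convex subset of a body which avoids the centroid loses a constant fraction of the volume. We prove that a subset cut out by any of $n$ fixed constraints, and which avoids a suitably scaled random $k$-flat through the center, keeps only a fraction $\exp(-\sqrt k/\mathrm{polylog}(mn))$. The difficulty is that the solver selects the constraints after seeing the flat. There can be $n^{k}$ selections, and a direct union bound over them fails. We instead approximate every selection by much smaller ones.

Section~\ref{sec:prelim} collects the tools and describes the model and the algorithm. Section~\ref{sec:upper} proves the volume inequalities and the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Open questions are discussed in Section~\ref{sec:conclusion}.

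\section{Preliminary results and notation}\label{sec:prelim}

We assume $m,n\ge2$ and $1\le k\le m$. The letters $C,c$ stand for positive universal constants, and $a\lesssim b$ means $a\le Cb$. The Euclidean and $\ell_1$ unit balls of $\R^m$ are $B_2^m$ and $B_1^m$, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. A \emph{convex body} is a compact convex set with nonempty interior. For a convex body $Q$ we write
\[
h_Q(\tv):=\max_{\yv\in Q}\ip{\tv}{\yv},\qquad Q^-:=\{\tv:h_Q(\tv)\le0\}.
\]
If $0$ is interior to $Q$, its gauge is $\norm{\cdot}_Q$. The volume of the largest ellipsoid in $Q$, its John ellipsoid, is $\evol(Q)$. The body is \emph{isotropic} if its uniform distribution has mean zero and identity covariance.

Throughout, $\Gamma\in\R^{k\times m}$ has independent standard Gaussian entries. If the interior of $Q$ is disjoint from $\range\Gamma^\top$, then the separation theorem gives
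\begin{equation}\label{eq:sep}
\text{a unit vector }\tv\in Q^-\cap\ker\Gamma .
\end{equation}

\subsection{Gaussian width and convex bodies}

For a bounded set $T\subseteq\R^m$, let $\rad(T):=\sup_{\tv\in T}\norm\tv_2$ and $w(T):=\E\sup_{\tv\in T}\ip g\tv$, where $g\sim N(0,I_m)$. The Gaussian width $w(T)$ has the same order as the chaining functional $\gamma_2(T,\norm\cdot_2)$ \cite{talagrand}.

\begin{lem}[$M^*$ bound {\cite[Theorem 9.4.2]{vershynin}}]\label{lem:mstar}
If $0\in T$, then $\E\rad(T\cap\ker\Gamma)\lesssim w(T)/\sqrt k$. In particular, there is a universal $c_*>0$ such that if $w(T)\le c_*\sqrt k$, then with probability at least $1/2$ no unit vector of $T$ lies in $\ker\Gamma$.
\end{lem}

\begin{lem}\label{lem:union}
If $T_1,\dots,T_N\subseteq\rho B_2^m$ are nonempty, then $w(\bigcup_iT_i)\le\max_iw(T_i)+\rho\sqrt{2\log N}$.
\end{lem}

This is the standard sub-Gaussian maximal inequality. It applies because each supremum is a $\rho$-Lipschitz function of $g$.

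\begin{lem}[Column selection {\cite[Theorem 1.1]{guruswami}}]\label{lem:css}
Let $\av_1,\dots,\av_N\in\R^m$ and let $W$ be a subspace of dimension at most $d$. There is a subspace $W'$, spanned by at most $2d$ of the $\av_j$, such that $\sum_j\dist(\av_j,W')^2\le2\sum_j\dist(\av_j,W)^2$.
\end{lem}

The following facts are needed only for general blocks.

\begin{lem}\label{lem:iso}
Let $Y$ be uniform on an isotropic convex body $P\subseteq\R^m$.
\begin{enumerate}
\item[(i)] $\P(\ip\tv Y\le0)\le1-1/e$ for every $\tv\ne0$ (Gr\"unbaum \cite{grunbaum}).
\item[(ii)] $\E\exp(c|\ip\tv Y|)\le2$ for every unit vector $\tv$ (Borell's lemma, see \cite{brazitikos}).
\item[(iii)] For every subspace $W$ of dimension $d\ge1$, the density of $\Pi_WY$ on $W$ is at most $C^d$ (the slicing theorem of Klartag and Lehec \cite{klartag}, applied to the isotropic log-concave vector $\Pi_WY$).
\item[(iv)] $\E\norm g_P\lesssim\log m$ (Bizeul and Klartag \cite[Corollary 1.6]{bizeul}).
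\end{enumerate}
\end{lem}

\subsection{Random projection as a cut in the dual space}\label{sec:model}

\paragraph{The model.}
An algorithm knows $A,\bv,\cv,K$ but not the blocks. For a linear program, each block is a column together with its cost, and $A$ and $\cv$ simply read off coordinates. So the columns are unknown.

Let $v$ denote the best lower bound on $\OPT$ found so far, starting from the given value $\min_{\xv\in S}\ip\cv\xv$. Write $S_J:=\conv\bigcup_{j\in J}S_j$. In one \emph{call}, the algorithm passes $(\bar\lambda,G)$ to a solver. If \eqref{proj} is infeasible, the solver says so. Otherwise it returns
\begin{itemize}
\item a feasible solution $(\xv,\sv)$ of \eqref{proj} with objective value $v_{\rm new}\le\max\{v,\ROPT(\bar\lambda,G)\}$;
\item a set $J$ with $\xv\in S_J$, and the blocks $S_j$ for $j\in J$.
\end{itemize}
Then $v$ is replaced by $\max\{v,v_{\rm new}\}$, which is still at most $\OPT$. In words, the solver either solves \eqref{proj} to optimality or stops with a solution showing that this call cannot improve the bound. Our upper bounds hold for every such solver.

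\paragraph{The algorithm.}
Fix $D,\epsilon>0$ and define
\begin{gather*}
\viol(\xv):=\min_{\sv\in K}\norm{A\xv+\sv-\bv}_1,\qquad
\Lambda:=K^*\cap[-D,D]^m,\qquad
\kappa:=2+2DR/\epsilon,\\
L_j(\lambda):=\min_{\xv\in S_j}\{\ip\cv\xv+\ip\lambda{A\xv-\bv}\},\qquad L_I:=\min_{j\in I}L_j .
\end{gather*}
Since $\max_{\lambda\in\Lambda}\ip\lambda{A\xv-\bv}=D\viol(\xv)$, the minimax theorem gives
\begin{equation}\label{eq:master}
U_I:=\min_{\xv\in S_I}\{\ip\cv\xv+D\viol(\xv)\}=\max_{\lambda\in\Lambda}L_I(\lambda).
\end{equation}
Start with $I=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item Let $P:=\{\lambda\in\Lambda:L_j(\lambda)\ge v\text{ for all }j\in I\}$. In the \emph{polyhedral version}, used when all blocks are points, let $\bar\lambda+MB_2^m$ with $M\succ0$ be the John ellipsoid of $P$. In the \emph{general version}, let $\bar\lambda$ and $M^2$ be the centroid and covariance matrix of $P$, with $M\succ0$.
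\item Draw a fresh $\Gamma$ and call the solver with $\bar\lambda$ and $G=\Gamma M$. If \eqref{proj} is infeasible, report that \eqref{prob} is infeasible and stop. Otherwise add $J$ to $I$ and update $v$.
\item If $U_I\le v+\epsilon$, output $v$ and a minimizer $\hat\xv$ in \eqref{eq:master}, and stop.
\end{enumerate}
With $G=0$, these are the classical methods of inscribed ellipsoids \cite{tarasov} and of centers of gravity \cite{nemirovski}, which exclude the point $\bar\lambda$ in each iteration. The projected problem excludes a whole flat.

\begin{lem}\label{lem:cut}
Suppose that an iteration does not stop, and let $P'\subseteq P$ be the set formed in the next one. Then $P'$ contains a translate of $\Lambda/\kappa$, and the interior of $P'$ is disjoint from $F:=\bar\lambda+M\range\Gamma^\top$.
\end{lem}

\begin{proof}
Let $I$ and $v$ have their updated values, and let $\lambda_I$ attain the maximum in \eqref{eq:master}. Then $L_I(\lambda_I)>v+\epsilon$. The function $L_I$ is $R$-Lipschitz for $\norm\cdot_\infty$, and $2DR/\kappa\le\epsilon$. Hence $P'\supseteq(1-1/\kappa)\lambda_I+\Lambda/\kappa$.

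Let $(\xv,\sv)$ be the returned solution and put $\phi(\lambda):=\ip\cv\xv+\ip\lambda{A\xv+\sv-\bv}$. On $\Lambda$ we have $\phi\ge L_I$, because $\xv\in S_I$ and $\ip\lambda\sv\ge0$. So the affine function $\phi$ is at least $v$ on $P'$ and exceeds $v$ at $\lambda_I\in P'$. It therefore exceeds $v$ on the interior of $P'$. On the other hand, $G(A\xv+\sv-\bv)=0$ implies that $\phi=v_{\rm new}\le v$ on $F$.
\end{proof}

\section{Guarantees of iterated random projection}\label{sec:upper}

\subsection{Volume reduction in the polyhedral case}

We first show that a large ellipsoid in a body has few short axes and a center near that of the John ellipsoid. This is a quantitative form of the stability behind the method of inscribed ellipsoids \cite{tarasov}.

\begin{lem}\label{lem:john}
Let $P$ have John ellipsoid $B_2^m$. Suppose that $\zv+MB_2^m\subseteq P$, where $M\succ0$ and $\det M=e^{-\Delta}$. Then at most $6\Delta$ eigenvalues of $M$ are smaller than $1/2$, and $\norm\zv_2\le2\Delta+\sqrt{2\Delta}$.
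\end{lem}

\begin{proof}
By John's theorem \cite{ball}, there are unit vectors $\qv_i$ and weights $\alpha_i>0$ with
\[
h_P(\qv_i)=1,\qquad\sum_i\alpha_i\qv_i=0,\qquad\sum_i\alpha_i\qv_i\qv_i^\top=I_m .
\]
Put $\xi_i:=-\ip{\qv_i}\zv$. Then $\sum_i\alpha_i=m$, $\sum_i\alpha_i\xi_i=0$ and $\sum_i\alpha_i\xi_i^2=\norm\zv_2^2$. Since $\zv+M\qv_i\in P$, we have $\ip{\qv_i}{M\qv_i}\le1+\xi_i$.

Summing with weights $\alpha_i$ gives $\tr M\le m$. So the eigenvalues $\sigma_j$ of $M$ satisfy $\sum_j(\sigma_j-1-\log\sigma_j)\le\Delta$. Every term is nonnegative, and a term with $\sigma_j<1/2$ exceeds $\log2-1/2>1/6$. This proves the first claim.

By concavity of the logarithm,
\[
-\Delta=\tr\log M=\sum_i\alpha_i\ip{\qv_i}{(\log M)\qv_i}\le\sum_i\alpha_i\log(1+\xi_i).
\]
For $\xi>-1$ we have $\xi-\log(1+\xi)\ge\xi^2/(2+2|\xi|)$. As $|\xi_i|\le\norm\zv_2$, it follows that $\Delta\ge\norm\zv_2^2/(2+2\norm\zv_2)$. Solving for $\norm\zv_2$ proves the second claim.
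\end{proof}

The short axes will depend on $\Gamma$. We therefore need a width estimate that is uniform over all low-dimensional subspaces. The reduction to subspaces spanned by data points is in the spirit of \cite{shyamalkumar}.

\begin{lem}\label{lem:quot}
Fix $\av_1,\dots,\av_N\in\R^m$ with $N\ge2$, an integer $d\ge1$, and $\rho>0$. Let $T$ be the set of vectors $\tv=\sum_jx_j\av_j\in B_2^m$ with $x_j\ge0$ such that $\sum_jx_j\dist(\av_j,W)\le\rho$ for some subspace $W$ of dimension at most $d$. Then
\[
w(T)\lesssim(\sqrt d+\rho)\sqrt{\log N}.
\]
\end{lem}

\begin{proof}
Take $\tv$, $x_j$ and $W$ as in the statement. Choose numbers $\delta_j>\dist(\av_j,W)$ with $\sum_jx_j\delta_j\le2\rho$. Apply Lemma~\ref{lem:css} to the vectors $\sqrt{x_j/\delta_j}\,\av_j$. We obtain a subspace $W'$, spanned by at most $2d$ of the $\av_j$, with $\sum_j(x_j/\delta_j)\dist(\av_j,W')^2\le4\rho$. By the Cauchy--Schwarz inequality,
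\[
\sum_jx_j\dist(\av_j,W')\le\sqrt{2\rho\cdot4\rho}\le3\rho .
\]
Let $\hat\av_j$ be the unit vector along $\Pi_{W'^\perp}\av_j$, or zero if this projection vanishes. Then
\[
\ip g\tv\le\norm{\Pi_{W'}g}_2+3\rho\max_j|\ip g{\hat\av_j}| .
\]
So the vectors $\tv$ that lead to a given $W'$ form a set of width at most $\sqrt{2d}+3\rho\sqrt{2\log(2N)}$. There are at most $(N+1)^{2d}$ choices of $W'$, and Lemma~\ref{lem:union} finishes the proof.
\end{proof}

\begin{thm}\label{thm:poly}
Let $P\subseteq\R^m$ have John ellipsoid $B_2^m$, and fix $\av_1,\dots,\av_N\in\R^m$ with $N\ge2$. With probability at least $1/2$, the following holds for all index sets $J$ and all real numbers $\beta_j$. If $Q=\{\yv:\ip{\av_j}\yv\le\beta_j,\ j\in J\}$ is a convex body contained in $P$ whose interior is disjoint from $\range\Gamma^\top$, then
\[
\evol(Q)\le\exp\bigl(-c\sqrt{k/\log N}\bigr)\evol(P).
\]
\end{thm}

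\begin{proof}
Put $\Delta_0:=c_0\sqrt{k/\log N}$ for a small universal constant $c_0$. For $Q$ as in the statement, let $\zv+MB_2^m$ be its John ellipsoid, with $M\succ0$ and $\det M=e^{-\Delta}$. We show that $\Delta\ge\Delta_0/20$.

If $\Delta<1/20$, then Lemma~\ref{lem:john} gives $M\succeq I_m/2$ and $\norm\zv_2<1/2$. This puts $0$ in the interior of $Q$, which is excluded. So $\Delta\ge1/20$ always, and we may assume $\Delta_0\ge1$.

Let $T$ be the set of Lemma~\ref{lem:quot} with $d=\lceil6\Delta_0\rceil$ and $\rho=7\Delta_0$. Then $w(T)\lesssim c_0\sqrt k$. If $c_0$ is small, Lemma~\ref{lem:mstar} shows that with probability at least $1/2$ no unit vector of $T$ lies in $\ker\Gamma$. We work on this event.

Suppose that $\Delta\le\Delta_0$, and take $\tv$ from \eqref{eq:sep}. By linear programming duality, $\tv=\sum_{j\in J}x_j\av_j$ with $x_j\ge0$ and $\sum_jx_j\beta_j\le0$. Let $W$ be spanned by the eigenvectors of $M$ with eigenvalue below $1/2$. Then $\dim W\le d$ by Lemma~\ref{lem:john}. Since the ellipsoid lies in $Q$, we have $\ip{\av_j}\zv+\norm{M\av_j}_2\le\beta_j$ for $j\in J$. Hence
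\[
\sum_jx_j\dist(\av_j,W)\le2\sum_jx_j\norm{M\av_j}_2\le-2\ip\tv\zv\le2\norm\zv_2\le7\Delta_0 .
\]
Thus $\tv\in T\cap\ker\Gamma$, a contradiction.
\end{proof}

\subsection{Volume reduction in the general convex case}

For general blocks there is no finite list of normal vectors. We proceed in three steps. We bound the width of $Q^-$ for one large subset $Q$, approximate the vectors of $Q^-$ using few constraints, and then chain the approximations.

\begin{lem}\label{lem:width}
Let $P\subseteq\R^m$ be isotropic and let $\Delta\ge1$. If $Q\subseteq P$ is a convex body with $\vol(Q)\ge e^{-\Delta}\vol(P)$, then $w(Q^-\cap B_2^m)\lesssim\Delta\log m$.
\end{lem}

\begin{proof}
Let $Y$ be uniform on $P$, and let $\zv$ and $\Sigma$ be the centroid and covariance matrix of $Q$. For a unit vector $\tv$, Jensen's inequality and Lemma~\ref{lem:iso}(ii) give
\[
e^{c\ip\tv\zv}\le\E[e^{c\ip\tv Y}\mid Y\in Q]\le2e^\Delta .
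\]
Hence $\norm\zv_2\lesssim\Delta$.

Let $W$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $\theta^2$, where $\theta$ is a small universal constant. Let $d:=\dim W$ and suppose that $d\ge1$. By Markov's inequality, at least half of the volume of $Q$ satisfies $\norm{\Pi_W(\yv-\zv)}_2\le\theta\sqrt{2d}$. A ball of this radius in $W$ has volume at most $(C\theta)^d$. By Lemma~\ref{lem:iso}(iii), for small $\theta$,
\[
\tfrac12e^{-\Delta}\le\P\bigl(\norm{\Pi_W(Y-\zv)}_2\le\theta\sqrt{2d}\bigr)\le e^{-d}.
\]
So $d\le\Delta+1$ in all cases.

Every $\tv\in Q^-\cap B_2^m$ satisfies $h_{Q-\zv}(\tv)\le\norm\zv_2$. Therefore
\begin{equation}\label{eq:split}
\ip g\tv\le\norm{\Pi_Wg}_2+\norm\zv_2\,\norm{\Pi_{W^\perp}g}_{Q-\zv}.
\end{equation}
Since $\Sigma\succeq\theta^2\Pi_{W^\perp}$, the vector $\Sigma^{1/2}g$ is distributed as $\theta\Pi_{W^\perp}g$ plus an independent centered vector. By Jensen's inequality and Lemma~\ref{lem:iso}(iv), applied to the isotropic body $\Sigma^{-1/2}(Q-\zv)$,
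\[
\theta\,\E\norm{\Pi_{W^\perp}g}_{Q-\zv}\le\E\norm{\Sigma^{1/2}g}_{Q-\zv}\lesssim\log m .
\]
Taking the supremum over $\tv$ and then the expectation in \eqref{eq:split} proves the lemma.
\end{proof}

The next lemma plays the role of Maurey's empirical method for cones. It needs no bound on the sizes of the summands. Its proof uses a second, auxiliary random projection.

\begin{lem}\label{lem:sparse}
There is a universal $C_0\ge1$ with the following property. Let $Q_j$, $j\in J$, be finitely many convex bodies, and write $Q_{J'}:=\bigcap_{j\in J'}Q_j$. Suppose that $Q_J$ has nonempty interior and that $w(Q_J^-\cap B_2^m)\le\omega$, where $\omega\ge1$. Let $\tv\in Q_J^-$ be a unit vector and let $r\ge4C_0^2\omega^2$ be an integer. Then there are a nonempty $J'\subseteq J$ and $\tv'\in Q_{J'}^-$ with
\[
|J'|\le r+1,\qquad\norm{\tv-\tv'}_2\le C_0\omega/\sqrt r .
\]
If $r\ge m$, one can take $\tv'=\tv$.
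\end{lem}

\begin{proof}
The set $T:=(Q_J^-\cap2B_2^m)-\tv$ contains $0$ and has width at most $2\omega$. By Lemma~\ref{lem:mstar}, there is a matrix $H\in\R^{r\times m}$ with
\[
\rad(T\cap\ker H)\le C_0\omega/\sqrt r\le1/2 .
\]
If $r\ge m$, we take $H$ injective.

The interiors of the $Q_j$ have a common point. By \cite[Corollary 16.4.1]{rockafellar}, we can write $\tv=\sum_{j\in J}\tv_j$ with $\sum_jh_{Q_j}(\tv_j)=h_{Q_J}(\tv)\le0$. Apply Carath\'eodory's theorem for cones to the vectors $(H\tv_j,h_{Q_j}(\tv_j))\in\R^{r+1}$. It gives a nonempty set $J'$ of at most $r+1$ indices and coefficients $\alpha_j\ge0$ such that $\tv':=\sum_{j\in J'}\alpha_j\tv_j$ satisfies
\[
H\tv'=H\tv,\qquad h_{Q_{J'}}(\tv')\le\sum_{j\in J'}\alpha_jh_{Q_j}(\tv_j)\le0 .
\]
So $\tv'\in Q_{J'}^-\subseteq Q_J^-$. If $\norm{\tv'-\tv}_2>1$, then by convexity the unit vector along $\tv'-\tv$ lies in $T\cap\ker H$, which is impossible. Hence $\tv'-\tv$ itself lies in $T\cap\ker H$, and the bound follows.
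\end{proof}

\begin{thm}\label{thm:general}
Let $P\subseteq\R^m$ be isotropic, and fix concave functions $L_1,\dots,L_n:\R^m\to\R$. For a nonempty index set $J$ and $v\in\R$, let
\[
P(J,v):=\{\yv\in P:L_j(\yv)\ge v\text{ for all }j\in J\}.
\]
With probability at least $1/2$, every $P(J,v)$ whose interior is disjoint from $\range\Gamma^\top$ satisfies
\[
\vol(P(J,v))\le\exp\left(-\frac{c}{\log^2m}\sqrt{\frac{k}{\log n}}\right)\vol(P).
\]
\end{thm}

\begin{proof}
Put $\Delta_0:=c_0\sqrt{k/\log n}/\log^2m$ for a small universal constant $c_0$. Sets of volume zero need no argument. If $\Delta_0<1$, then \eqref{eq:sep} and Lemma~\ref{lem:iso}(i) bound the volume ratio by $1-1/e\le e^{-\Delta_0/3}$. So assume $\Delta_0\ge1$.

Call $(J,v)$ \emph{large} if $\vol(P(J,v))\ge e^{-\Delta_0}\vol(P)$. Let $T$ consist of $0$ and the unit vectors of $P(J,v)^-$, over all large pairs. We claim that $w(T)\lesssim c_0\sqrt k$. Given the claim, Lemma~\ref{lem:mstar} and \eqref{eq:sep} show that with probability at least $1/2$, the subspace $\range\Gamma^\top$ meets the interior of $P(J,v)$ for every large pair. This proves the theorem.

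To prove the claim, let $\omega:=C\Delta_0\log m\ge1$ be the bound of Lemma~\ref{lem:width}. For each nonempty $J$, define
\[
Z(J):=\bigcup_{v:\ (J,v)\text{ large}}\bigl(P(J,v)^-\cap2B_2^m\bigr).
\]
This set contains $0$, since $(J,v)$ is large when $v$ is sufficiently negative. The cones $P(J,v)^-$ increase with $v$, so monotone convergence gives $w(Z(J))\le2\omega$.

Let $i_*:=\lceil\log_2m\rceil$, and put $r_i:=2^i\lceil4C_0^2\omega^2\rceil$ for $0\le i\le i_*$. Define
\[
Z_i:=\bigcup_{1\le|J|\le r_i+1}Z(J),\qquad
V_i:=(Z_i-Z_{i-1})\cap\frac{3C_0\omega}{\sqrt{r_i}}B_2^m\quad(i\ge1).
\]
Take a large pair $(J,v)$ and a unit vector $\tv\in P(J,v)^-$. Apply Lemma~\ref{lem:sparse} with $Q_j=P(\{j\},v)$ and $r=r_i$. We obtain $J_i\subseteq J$ and $\tv^{(i)}\in P(J_i,v)^-$ with $\norm{\tv-\tv^{(i)}}_2\le C_0\omega/\sqrt{r_i}\le1/2$ and $\tv^{(i_*)}=\tv$. Dropping constraints enlarges the set, so $(J_i,v)$ is large and $\tv^{(i)}\in Z_i$. By the triangle inequality, $\tv^{(i)}-\tv^{(i-1)}\in V_i$. Therefore
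\[
T\subseteq Z_0+V_1+\dots+V_{i_*}.
\]
The set $Z_0$ is a union of at most $n^{r_0+1}$ sets of width at most $2\omega$. The set $V_i$ is a union of at most $n^{2(r_i+1)}$ sets of width at most $4\omega$. By Lemma~\ref{lem:union},
\begin{align*}
w(Z_0)&\le2\omega+2\sqrt{2(r_0+1)\log n}\lesssim\omega\sqrt{\log n},\\
w(V_i)&\le4\omega+\frac{3C_0\omega}{\sqrt{r_i}}\sqrt{4(r_i+1)\log n}\lesssim\omega\sqrt{\log n}.
\end{align*}
Adding these bounds gives $w(T)\lesssim\omega\sqrt{\log n}\,\log m\lesssim c_0\sqrt k$, as claimed.
\end{proof}

\subsection{The number of projected problems}

\begin{thm}\label{thm:main}
Fix $D,\epsilon>0$ and any solver as in Section~\ref{sec:model}. For every $u\ge1$, with probability at least $1-e^{-u}$, the algorithm stops after $\tau$ calls, where
\begin{align*}
\tau&\lesssim m\sqrt{\frac{\log(n+m)}k}\,\log\kappa+u&&\text{in the polyhedral version (all blocks are points),}\\
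\tau&\lesssim m\sqrt{\frac{\log n}k}\,\log^2m\,\log\kappa+u&&\text{in the general version.}
\end{align*}
When it stops, it either correctly reports infeasibility or outputs $\hat\xv\in S$ and $v\le\OPT$ with
\[
\ip\cv{\hat\xv}+D\viol(\hat\xv)\le v+\epsilon .
\]
If strong duality holds with an optimal multiplier $\lambda_\star\in K^*$, and $D\ge\norm{\lambda_\star}_\infty+1$, then
\[
\viol(\hat\xv)\le\epsilon,\qquad\ip\cv{\hat\xv}\le\OPT+\epsilon,\qquad\OPT-\epsilon\le v\le\OPT .
\]
\end{thm}

\begin{proof}
Condition on the history before an iteration, and use the coordinates $\yv=M^{-1}(\lambda-\bar\lambda)$. The flat $F$ of Lemma~\ref{lem:cut} becomes $\range\Gamma^\top$, and ratios of volumes are unchanged.

In the polyhedral version, $P$ now has John ellipsoid $B_2^m$. Whatever the solver returns, $P'$ is described by inequalities whose normals belong to a list of $n+2m$ vectors, one for each column and each facet of $\Lambda$. This list is fixed before $\Gamma$ is drawn, so Theorem~\ref{thm:poly} applies. In the general version, $P$ is isotropic and $P'=P(I,v)$ for the updated $I$ and $v$, so Theorem~\ref{thm:general} applies.

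Call the iteration \emph{successful} if the event of the relevant theorem occurs, and let $e^{-\Delta}$ be the factor in that theorem. Success has conditional probability at least $1/2$. By Lemma~\ref{lem:cut}, a successful iteration either stops or multiplies $\evol(P)$, respectively $\vol(P)$, by at most $e^{-\Delta}$. This quantity never increases, and by the same lemma it stays at least $\kappa^{-m}$ times its initial value. So the algorithm stops no later than success number $N_0:=\lfloor m\log\kappa/\Delta\rfloor+1$. By the Azuma--Hoeffding inequality, for $\tau\ge4N_0$ it is still running after $\tau$ calls with probability at most $e^{-\tau/8}$. Taking $\tau=\lceil4N_0+8u\rceil$ gives the stated bounds.

The first guarantee on the output is the stopping rule. Under strong duality,
\[
\OPT\le\ip\cv{\hat\xv}+\ip{\lambda_\star}{A\hat\xv-\bv}\le\ip\cv{\hat\xv}+(D-1)\viol(\hat\xv).
\]
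Hence $\OPT+\viol(\hat\xv)\le v+\epsilon\le\OPT+\epsilon$. Together with the stopping rule, this gives the remaining claims.
\end{proof}

\begin{rem}
Steps 1 and 3 work in dimension $m$, but they involve only the blocks already revealed. For a linear program whose subproblems are solved to basic solutions, each call reveals at most $k+1$ columns. Theorem~\ref{thm:main} does not account for the cost of these steps.
\end{rem}

\section{Limits of iterated projection}\label{sec:lower}

The lower bounds already hold for feasibility problems with equality constraints. In this section $\cv=0$, $A=I_m$, $\bv=0$, $K=\{0\}$ and $S\subseteq B_1^m$. The \emph{$\epsilon$-feasibility problem} is to distinguish the case $0\in S$ from the case in which $\norm\xv_1>\epsilon$ for all $\xv\in S$. Theorem~\ref{thm:main} with $D=1$ solves it: answer ``feasible'' exactly when the output has $\viol(\hat\xv)\le\epsilon$.

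Here the initial bound is $v=0$. For a call $(\bar\lambda,G)$, let $V$ be the span of $\bar\lambda$ and the rows of $G$, so that $\dim V\le k+1$. Any $\xv\in S\cap V^\perp$ is an admissible answer. An algorithm is required to work with every admissible solver.

\subsection{Optimality of the square-root speedup for general blocks}

The construction uses random polytopes in the style of Gluskin \cite{gluskin}. They keep every flat away from most hidden constraints. A similar purpose is served by the ``wall'' in lower bounds for parallel optimization \cite{bubeck}. The following lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:gluskin}
Let $d$ be a sufficiently large multiple of $4$, and put $N:=d^4$ and $\mu:=\sqrt{32\log d/d}$. There are unit vectors $\av_1,\dots,\av_N\in\R^d$ with $|\ip{\av_i}{\av_j}|\le\mu$ for $i\ne j$ and with the following property. Let
\[
\mathcal U:=\{\uv\in[-3,3]^d:|\ip{\av_j}\uv|\le7\mu\text{ for all }j\}.
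\]
Call an index $i$ \emph{blocked} for a subspace $E$ if $\av_i-\uv\perp E$ for some $\uv\in\mathcal U$. Then for every $E$ of dimension at most $d/4$, at least half of the indices are blocked.
\end{lem}

\begin{thm}\label{thm:lower}
Let $m$ be sufficiently large, $k\le m/10$ and $\epsilon\le m^{-4}$. Consider instances with $O(m\log(1/\epsilon))$ blocks, each a polytope with $O(k^4)$ facets. If a randomized algorithm makes at most $\tau$ calls and solves the $\epsilon$-feasibility problem with probability at least $2/3$ for all such instances and all admissible solvers, then
\[
\tau\gtrsim\frac{m\log(1/\epsilon)}{\sqrt k\,\log^{3/2}(k+1)} .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:gluskin} with $d:=\max\{d_0,4(k+1)\}$, where $d_0$ is a large universal multiple of $4$. Then $d\le m-1$ and $\mu\le1/25$. Define the positive integers
\[
q:=\Bigl\lfloor\frac{m-1}d\Bigr\rfloor,\qquad
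\ell_*:=\Bigl\lfloor\frac{\log(1/\epsilon)}{4\log d}\Bigr\rfloor,\qquad
r:=\Bigl\lfloor\frac1{25\mu}\Bigr\rfloor .
\]
Their product $H:=q\ell_*r$ has the order stated in the theorem. We show that $\tau\ge H/6$.

\emph{The instances.} Write $\yv\in\R^m$ as $(y_0,\yv_1,\dots,\yv_q,\ast)$ with $y_0\in\R$ and $\yv_j\in\R^d$. Let $[\alpha,\zv]_j$ be the vector with $y_0=\alpha$, $\yv_j=\zv$, and zeros elsewhere. For $j\le q$, $\ell\le\ell_*$ and $h\le r$, draw independent uniform indices $i(j,\ell,h)\in\{1,\dots,N\}$. Put
\[
\bar\av_{j,\ell}:=\frac1r\sum_{h=1}^r\av_{i(j,\ell,h)},\qquad
\pv_{j,1}:=0,\qquad
\pv_{j,\ell+1}:=\pv_{j,\ell}+\mu^{\ell-1}\bar\av_{j,\ell}.
\]
The blocks are the points and polytopes
\begin{align*}
\xv_{j,\ell,h}&:=[-21\mu^\ell-\ip\av{\pv_{j,\ell}},\ \av]_j,\qquad\text{where }\av=\av_{i(j,\ell,h)},\\
X_{j,\ell}&:=\{[21\mu^\ell+\ip\uv{\pv_{j,\ell}},\ -\uv]_j:\uv\in\mathcal U\}.
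\end{align*}
We add one last block. In the feasible instance it is $\{0\}$. In the infeasible instance it is a copy of $X_{1,1}$.

To see that the latter instance is infeasible, let $\yv^*:=(1,\pv_{1,\ell_*+1},\dots,\pv_{q,\ell_*+1},0)$. We have $\yv^*_j-\pv_{j,\ell}=\mu^{\ell-1}(\bar\av_{j,\ell}+\ev)$, where $\ev$ is a nonnegative combination of the $\av_i$ of total weight at most $2\mu$. Hence, with $\av=\av_{i(j,\ell,h)}$ and $\xv\in X_{j,\ell}$,
\begin{align*}
\ip{\xv_{j,\ell,h}}{\yv^*}&=\mu^{\ell-1}\bigl(\ip\av{\bar\av_{j,\ell}+\ev}-21\mu\bigr)\ge\mu^{\ell-1}(1/r-24\mu)\ge\mu^\ell,\\
\ip\xv{\yv^*}&=\mu^{\ell-1}\bigl(21\mu-\ip\uv{\bar\av_{j,\ell}+\ev}\bigr)\ge\mu^{\ell-1}(21\mu-14\mu)\ge\mu^\ell .
\end{align*}
Each $\pv_{j,\ell}$ is a nonnegative combination of the $\av_i$ of total weight at most $2$. So $\norm{\yv^*}_\infty\le2$, and every $\xv$ in the convex hull of these blocks satisfies $\mu^{\ell_*}/2\le\norm\xv_1\le4d$. Divide all blocks by $4d$. Then both instances lie in $B_1^m$, and the infeasible one has
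\[
\norm\xv_1\ge\mu^{\ell_*}/(8d)>d^{-4\ell_*}\ge\epsilon\qquad\text{for all }\xv\in S.
\]
The scaling does not affect orthogonality, and we suppress it below.

\emph{The solver.} List the $H$ triples $(j,\ell,h)$ in order of increasing $\ell$. For a call with span $V$, let
\[
E_{j,\ell}:=\{\yv_j-y_0\pv_{j,\ell}:\yv\in V\}.
\]
This subspace has dimension at most $k+1\le d/4$. The solver scans the list from the start and stops at the first triple whose index is blocked for $E_{j,\ell}$. Let $\av=\av_{i(j,\ell,h)}$, and choose $\uv\in\mathcal U$ with $\av-\uv\perp E_{j,\ell}$ by a fixed rule. The solver returns
\[
\xv=\tfrac12[-\ip{\av-\uv}{\pv_{j,\ell}},\ \av-\uv]_j .
\]
This is the midpoint of $\xv_{j,\ell,h}$ and a point of $X_{j,\ell}$, and the solver reveals these two blocks. For $\yv\in V$ we have $2\ip\xv\yv=\ip{\av-\uv}{\yv_j-y_0\pv_{j,\ell}}=0$. So the answer is admissible for both instances. If no index is blocked, we say that the scan \emph{fails}, and the solver answers in any admissible way.

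\emph{The count.} Let $\nu$ be the furthest position of the list examined so far. Until a scan fails, the whole history is determined by the algorithm's random choices and the first $\nu$ indices. Given these, the remaining indices are independent and uniform. The subspace against which an index is tested depends only on the current call and on earlier indices. So each newly examined index is blocked with conditional probability at least $1/2$, and one call increases $\nu$ by at most $2$ in expectation.

A failure requires $\nu=H$. By Markov's inequality, some scan fails within $\tau$ calls with probability at most $2\tau/H$. If no scan fails, the algorithm sees the same answers on both instances. Its average probabilities of answering ``feasible'' on the two instances must differ by at least $1/3$. Hence $2\tau/H\ge1/3$.
\end{proof}

\subsection{Necessity of randomness and of structure}

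The first statement adapts the classical resisting oracle \cite{nemirovski}.

\begin{prop}\label{prop:det}
Let $k\le m-2$ and $\epsilon\le1/m$. Every deterministic algorithm for the $\epsilon$-feasibility problem needs more than $(m-k)/2$ calls. This holds even if there are at most $m$ blocks, all of them points, and every projected problem is solved to optimality.
\end{prop}

\begin{proof}
Suppose that $\tau:=\lfloor(m-k)/2\rfloor$ calls suffice. We may assume that exactly $\tau$ are made. At call $i$ we construct a column $\xv_i$ and a multiplier $\lambda_i$.

Choose $\xv_i$ of Euclidean norm $m^{-1/2}$, orthogonal to $V$ and to all $\xv_j$ and $\lambda_j$ with $j<i$. This imposes at most $k+1+2(\tau-1)<m$ linear conditions. Answer with an optimal solution of \eqref{proj} over $\conv\{\xv_1,\dots,\xv_i\}$. Its value $v_i$ is at most $0$, since $\xv_i$ is feasible with value $0$. By linear programming duality, there is $\lambda_i\in\bar\lambda+\range G^\top$ with $\ip{\lambda_i}{\xv_j}\ge v_i$ for all $j\le i$.

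The later columns and the origin satisfy $\ip{\lambda_i}\xv=0\ge v_i$. So all answers are optimal both for the columns $\xv_1,\dots,\xv_\tau,0$ and for the columns $\xv_1,\dots,\xv_\tau,\xv_1$. The first instance is feasible. In the second, orthogonality gives $\norm\xv_1\ge\norm\xv_2\ge(m\tau)^{-1/2}>\epsilon$ on $S$. The algorithm errs on one of them.
\end{proof}

\begin{prop}\label{prop:noblocks}
Let $m$ be sufficiently large, $k\le m/10$ and $\epsilon\le m^{-4}$. Suppose that $S$ may be any compact convex subset of $B_1^m$, and that the solver returns only an admissible point. Then every randomized algorithm that solves the $\epsilon$-feasibility problem with probability at least $2/3$ needs $\tau\gtrsim m\log(1/\epsilon)/\log m$ calls.
\end{prop}

\begin{proof}
Let $\yv$ be uniform on the unit sphere. The infeasible instance is $S_\yv:=\{\xv\in B_1^m:\ip\xv\yv\ge2\epsilon\}$, and the feasible one is $B_1^m$. For each $V$, fix an ordered orthonormal basis of $V^\perp$. On both instances the solver returns the first vector $\pm\ev/\sqrt m$, with $\ev$ in this basis, that lies in $S_\yv$.

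This rule fails only if $\dist(\yv,V)\le2\epsilon m$. For a fixed $V$ of dimension at most $m/10+1$, the standard volume estimate bounds the probability of this event by $(C\epsilon m)^{m/2}\le\epsilon^{m/4}$. Fix the algorithm's random choices. Each call has at most $2m$ possible answers, so at most $(2m)^\tau$ different calls can occur up to the first failure. Hence the two instances are distinguished with probability at most $(2m)^\tau\epsilon^{m/4}$. This must be at least $1/3$, which gives the bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that iterated random projection solves linear and block-structured programs to high accuracy. With $k$ random constraints in each subproblem, about $(m/\sqrt k)\log(1/\epsilon)$ subproblems suffice, for equalities and inequalities alike. No deterministic aggregation rule achieves such a saving. For general blocks, and solvers that may stop at any solution showing that the bound cannot improve, the rate is optimal up to polylogarithmic factors in the range of Theorem~\ref{thm:lower}.

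That lower bound uses blocks which are not points, and it uses the solver's freedom to choose among solutions. We do not know whether a speedup larger than $\sqrt k$ is possible when all blocks are points, or when every subproblem is solved to optimality. It would also be useful to know whether Theorems~\ref{thm:poly} and~\ref{thm:general} hold for sparse projections, and whether the John ellipsoid can be replaced by a cheaper center.

\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gluskin}]
Draw the $\av_i$ independently and uniformly from the unit sphere. For fixed $\zv$ with $\norm\zv_2\le1$, the spherical cap bound \cite{ball} gives
\[
\P(|\ip{\av_i}\zv|>\mu)\le2e^{-\mu^2d/2}=2N^{-4}.
\]
So the bound on the pairwise inner products fails with probability at most $N^{-2}$.

Fix an orthogonal projection $\Pi$ of rank $3d/4$. Call $i$ \emph{left-bad} for $\Pi$ if $\ip{\av_i}{\Pi\av_i}<1/2$, or if $|\ip{\av_i}{\Pi\av_j}|>\mu$ for some $j<i$. Define \emph{right-bad} in the same way with $j>i$. By concentration on the sphere, given $\av_1,\dots,\av_{i-1}$, the index $i$ is left-bad with probability at most $2e^{-cd}+2N^{-3}\le N^{-2}$. Hence the probability of having $d^2$ or more left-bad indices is at most
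\[
\binom N{d^2}N^{-2d^2}\le d^{-4d^2}.
\]
Reversing the order gives the same bound for right-bad indices.

The projections of rank $3d/4$ have a $\mu$-net in operator norm of size at most $(3/\mu)^{d^2}\le d^{d^2}$. By a union bound, we can fix the $\av_i$ so that the pairwise bound holds and every projection in the net has at most $2d^2\le N/2$ bad indices.

Now let $\dim E\le d/4$. Choose a projection $\Pi$ of rank $3d/4$ with range in $E^\perp$. Let $i$ be an index that is not bad for a nearest element of the net. Then
\[
\alpha:=\ip{\av_i}{\Pi\av_i}\ge\tfrac12-\mu\ge\tfrac13,\qquad
|\ip{\av_j}{\Pi\av_i}|\le2\mu\quad(j\ne i).
\]
Put $\uv:=\av_i-\Pi\av_i/\alpha$. Then $\av_i-\uv\perp E$ and $\ip{\av_i}\uv=0$. For $j\ne i$ we have $|\ip{\av_j}\uv|\le\mu+6\mu$. Finally, $\norm\uv_2\le1+\alpha^{-1/2}\le3$. So $\uv\in\mathcal U$, and $i$ is blocked for $E$.
\end{proof}

\end{document}
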